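# An Asymptotically Sharp Relation Between Covering Numbers and Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Mistake bounds of online algorithms are known to give covering number bounds for some regularized linear function classes. We study this connection for an arbitrary compact set $W$ of weights in an arbitrary real normed space. Let $\mathcal M(W,\delta)$ be the length of the longest run of a consistent learner whose mistakes have size at least $\delta$; in geometry this is called the convexified packing number. Let $\alpha(a)$ be the infimum of the exponents $\alpha$ for which

$$\ln\mathcal N(W,a\delta)=O\big((\ln \mathcal M(W,\delta))^{\alpha}\big)$$

holds uniformly over all such sets, convex or not. We prove that for every $a>2$,

$$1+\frac1{\lfloor a\rfloor}\le\alpha(a)\le 1+\frac1{\lceil a\rceil-2}.$$

Thus $\alpha(a)=1+1/a+O(a^{-2})$. By combining the online argument with Maurey's sampling method, we also show that covering numbers of symmetric convex bodies satisfy duality with constants $O(\kappa^2\ln 2\kappa)$, where $\kappa$ is the smaller of their K-convexity constants. This is a polynomial version of E. Milman's weak duality conjecture.

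**Keywords:** Covering Numbers, Mistake Bounds, Convexified Packing, Relative Entropy, Sparse Approximation

## 1. Introduction

A linear prediction rule assigns the value $w\cdot x$ to an input $x$, and regularization confines the weight $w$ to a set $W$. The inputs define a distance between weights, namely the largest difference between their predictions. The covering numbers $\mathcal N(W,\epsilon)$ for this distance control the generalization error.

Zhang (2002) compared two methods for estimating such numbers. One samples a sparse approximation, as in Maurey's lemma. The other runs an online algorithm and describes a weight by the updates needed to learn it. He applied the second method to $p$-norm and entropy regularization, and observed that it extends to other convex potentials. This raises a structural question. Do mistakes determine covering numbers for *every* constraint set and *every* norm, and if so, how accurately?

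To state the question without reference to an algorithm, consider the following game. A learner proposes $w_i\in W$. A teacher replies with a constraint $w\cdot x_i\le\theta_i$, where $x_i$ has dual norm at most one, which $w_i$ violates by at least $\delta$. The learner is *consistent* if each proposal satisfies all earlier constraints. Let $\mathcal M(W,\delta)$ be the largest possible number of proposals of a consistent learner. The proposals are $\delta$-separated, so $\mathcal M(W,\delta)\le\mathcal N(W,\delta/3)$. The problem is to reverse this inequality.

Artstein et al. (2004b) introduced the same quantity, under the name *convexified packing number*, in their work on Pietsch's duality conjecture. They knew no example in which it is much smaller than the covering number. The closest earlier results are the following.

- For bounded sets in a K-convex space, $\ln\mathcal N$ is at most a multiple of $\ln\mathcal M$ at a comparable scale. The multiple depends on the space and on the diameter (Artstein et al., 2004b, Theorem 4).
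- For symmetric convex bodies of bounded diameter in dimension $d$, the comparison holds with a loss of order $\ln d$, both in the scale and in the multiple (Bourgain et al., 1989; see Milman, 2007, Corollary 2.4).
- There is no linear comparison with universal constants. This comes from the recent counterexample to the duality conjecture (OpenAI, 2026).

We determine what replaces the linear comparison for general sets. For $a>2$, let $\alpha(a)$ be the infimum of all $\alpha>0$ for which there is a constant $C_{a,\alpha}$ such that

$$\ln\mathcal N(W,a\delta)\le C_{a,\alpha}\,\big(\ln\mathcal M(W,\delta)\big)^{\alpha}\tag{1}$$

for every compact subset $W$ of every real normed space and every $\delta>0$. Our main result, Theorem 4, is

$$1+\frac1{\lfloor a\rfloor}\le\alpha(a)\le 1+\frac1{\lceil a\rceil-2}.$$

The upper bound does not depend on the dimension, the diameter or the geometry of the norm. The lower bound is attained on finite, hence nonconvex, subsets of $\ell_\infty^d$.

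The upper bound uses the potential function of Zhang (2002, Lemma 2), which comes from the analysis of Grove et al. (2001). We add two ingredients. Every update can be taken from a list of only $\mathcal M(W,\delta)$ candidates. Also, a short run of large updates divides the remaining relative entropy by a factor proportional to the length of the run, at a cost of about $\delta$ in accuracy. Trade-offs between scale and entropy appear earlier in Bourgain et al. (1989), and in the $\log^{1+\epsilon}n$ covering bound of Rudelson and Vershynin (2006).

The online argument can also be stopped early and completed by sampling. If Maurey's method needs $s$ terms, then after $T$ online stages the factor $s$ in the covering bound becomes $O(Ts^{1/T})$. This gives the duality theorem stated in the abstract. Milman (2007) conjectured constants of order $\kappa$; we obtain $\kappa^2\ln2\kappa$, so we do not prove his conjecture in full.

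Section 2 contains definitions and three elementary lemmas. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives consequences, and Section 6 lists what remains open.

## 2. Covering Numbers and Mistake Sequences

Throughout, $W$ is a nonempty compact subset of a real normed space. We write $w\cdot x$ for the value of a continuous functional $x$ at $w$, and $\|x\|_*$ for the dual norm. The letter $C$ denotes absolute constants.

**Definition 1** *The covering number $\mathcal N(W,\epsilon)$ is the least number of closed balls of radius $\epsilon$, with arbitrary centers, that cover $W$.*

The empirical $\infty$-norm covering number of a function class is the case in which $W\subset\ell_\infty^n$ is the set of its prediction vectors on a sample.

**Definition 2** *A sequence $w_1,\dots,w_m\in W$ is a $\delta$-mistake sequence if there are functionals $x_i$ with $\|x_i\|_*\le1$ such that*

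$$(w_i-w_j)\cdot x_i\ge\delta\qquad\text{for all } i<j .$$

*The largest length of such a sequence is denoted by $\mathcal M(W,\delta)$.*

By the Hahn–Banach theorem, an equivalent condition is that each term has distance at least $\delta$ from the convex hull of the later terms. Up to reversing the order, this is the definition of Artstein et al. (2004b). Compactness makes $\mathcal M(W,\delta)$ finite. If it equals one, then $\mathcal N(W,\delta)=1$ and all our upper bounds are trivial.

The first lemma is a standard observation, which underlies the method of Bourgain et al. (1989).

**Lemma 1** *There is a set $Q\subset W$ with $|Q|=\mathcal M(W,\delta)$ such that every point of $W$ is within $\delta$ of $\operatorname{conv}Q$.*

**Proof** Take the terms of a longest $\delta$-mistake sequence. A point at distance at least $\delta$ from their convex hull could be placed in front of them. ■

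The second lemma says that a Lipschitz convex function on $W$ is nearly a maximum of few affine functions. It will supply the lists of updates.

**Lemma 2** *Let $\lambda>0$. For $\|y\|_*\le\lambda$, let $F_w(y)=w\cdot y-b(y)$, where $b$ is a real function. Assume that $f(w)=\max_{\|y\|_*\le\lambda}F_w(y)$ is attained for each $w\in W$. Then there is a set $V$ of at most $\mathcal M(W,\delta)$ functionals of norm at most $\lambda$ such that*

$$\max_{v\in V}F_w(v)>f(w)-\lambda\delta\qquad\text{for all }w\in W.$$

**Proof** The function $f$ is Lipschitz. Put $W_1=W$. While $W_i$ is nonempty, let $w_i$ maximize $f$ on $W_i$, choose $v_i$ of norm at most $\lambda$ with $F_{w_i}(v_i)=f(w_i)$, and define the compact set

$$W_{i+1}=\{w\in W_i:F_w(v_i)\le f(w)-\lambda\delta\}.$$

For $j>i$ we have $w_j\in W_{i+1}$, so

$$(w_i-w_j)\cdot v_i=F_{w_i}(v_i)-F_{w_j}(v_i)\ge f(w_i)-f(w_j)+\lambda\delta\ge\lambda\delta .$$

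Hence the $w_i$ form a $\delta$-mistake sequence, with $x_i=v_i/\lambda$. The process reaches the empty set after at most $\mathcal M(W,\delta)$ choices, and $V=\{v_i\}$ has the required property. ■

The third lemma will remove all dependence on the diameter.

**Lemma 3** *If $M=\mathcal M(W,\delta)$, then $\mathcal N(W,(M+1)^4\delta)\le M$.*

**Proof** Let $m=M+1$. It suffices to exclude $m$ points $w_1,\dots,w_m\in W$ whose mutual distances exceed $m^4\delta$. Given such points, choose a unit functional $x_{ij}$ that norms $w_i-w_j$, and put

$$x=m^{-2}\sum_{i<j}t_{ij}x_{ij},$$

where the $t_{ij}$ are independent and uniform on $[-1,1]$. Then $\|x\|_*\le1$.

Given all coefficients except $t_{ij}$, the variable $(w_i-w_j)\cdot x$ is uniform on an interval longer than $2m^2\delta$. It therefore lies in $(-\delta,\delta)$ with probability less than $m^{-2}$. So for some $x$, the values $w_i\cdot x$ differ pairwise by at least $\delta$. Sorting the points by decreasing value gives a $\delta$-mistake sequence of length $M+1$, which is impossible. ■

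## 3. Covering Number Bounds from Mistake Bounds

Fix $\delta>0$, a set $Q$ as in Lemma 1, and a number $k\ge\max(\ln\mathcal M(W,\delta),\ln2)$. For a functional $z$, define

$$\Phi(z)=\ln\sum_{u\in Q}e^{u\cdot z},\qquad \mu_z(u)=e^{u\cdot z-\Phi(z)},\qquad G_w(z)=\Phi(z)-w\cdot z .$$

Here $\mu_z$ is the distribution on $Q$ maintained by a multiplicative update algorithm, and $G_w$ is its potential when the target is $w$.

**Definition 3** *Let $\rho\ge0$ and $c>0$. A functional $z$ is a $(\rho,c)$-state for $w$ if*

$$G_w(z)-G_w(z+y)\le\rho\|y\|_*+c\qquad\text{for all }y.$$

The next lemma explains this definition: $w$ lies within $\rho$ of an entropy regularized class with prior $\mu_z$. We write $\bar\nu$ for the mean of a distribution $\nu$ on $Q$.

**Lemma 4** *Let $z$ be a $(\rho,c)$-state for $w$.*

*(a) There is a distribution $\nu$ on $Q$ with $\mathrm{KL}(\nu\|\mu_z)\le c$ and $\|w-\bar\nu\|\le\rho$.*

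*(b) If $W$ has diameter at most $R$, then $\|w-\bar\mu_z\|\le\rho+R\sqrt c$.*

**Proof** Consider

$$\mathrm{KL}(\nu\|\mu_z)+(w-\bar\nu)\cdot y-\rho\|y\|_* .$$

This function is continuous, convex in $\nu$ on a compact simplex, and concave in $y$. By the Gibbs variational formula, its minimum over $\nu$ is $G_w(z)-G_w(z+y)-\rho\|y\|_*\le c$. The minimax theorem gives a single $\nu$ for which the function is at most $c$ for every $y$. Taking $y=0$ bounds the relative entropy. Letting $y$ tend to infinity along rays gives $\|w-\bar\nu\|\le\rho$. This proves (a).

By Pinsker's inequality, the total variation distance between $\nu$ and $\mu_z$ is at most $\sqrt c$. Hence $\|\bar\nu-\bar\mu_z\|\le R\sqrt c$, which proves (b). ■

The main step is the following.

**Lemma 5** *Let $A>0$, and let $B\ge1$ be an integer. For all $z$, $\rho$ and $c$, there is a set $Z$ of at most $e^{(B+1)k}$ functionals with the following property. Whenever $z$ is a $(\rho,c)$-state for a point $w\in W$, some member of $Z$ is a*

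$$\Big(\rho+(1+A)\delta,\ \frac c{AB}\Big)\text{-state for }w.$$

**Proof** Put $\lambda=c/(AB\delta)$. For a functional $\zeta$, let

$$F^\zeta_w(y)=G_w(\zeta)-G_w(\zeta+y)-\rho\|y\|_*,\qquad f^\zeta(w)=\max_{\|y\|_*\le\lambda}F^\zeta_w(y).$$

The function $F_w^\zeta$ is concave, vanishes at zero, and is weak\* upper semicontinuous, so the maximum is attained. It has the form required in Lemma 2. That lemma gives a list $V(\zeta)$ of at most $e^k$ functionals, which does not depend on $w$.

Suppose that $z$ is a $(\rho,c)$-state for $w$. Start from $\zeta_0=z$. In round $t$, choose $v_t\in V(\zeta_{t-1})$ with

$$F_w^{\zeta_{t-1}}(v_t)>f^{\zeta_{t-1}}(w)-\lambda\delta,\tag{2}$$

and set $\zeta_t=\zeta_{t-1}+v_t$. Stop and output $\zeta_t$ if

$$f^{\zeta_{t-1}}(w)\le(1+A)\lambda\delta.\tag{3}$$

We first show that the algorithm stops within $B$ rounds. Otherwise, the left side of (2) exceeds $A\lambda\delta=c/B$ in each of the first $B$ rounds. Summing over these rounds gives

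$$G_w(z)-G_w(\zeta_B)>\rho\sum_{t=1}^B\|v_t\|_*+c\ge\rho\|\zeta_B-z\|_*+c,$$

contrary to Definition 3. Consequently the set $Z$ of possible outputs has at most $\sum_{t=1}^Be^{tk}\le e^{(B+1)k}$ members.

Now consider the last round. Write $\zeta=\zeta_{t-1}$, $v=v_t$, $F=F_w^\zeta$ and $f=f^\zeta(w)$. If $\|y\|_*\le\lambda$, then $F(y)\le f$. If $\|y\|_*=\tau\lambda$ with $\tau>1$, then concavity and (3) give

$$F(y)\le\tau F(y/\tau)\le\tau f\le f+(1+A)\delta\,(\|y\|_*-\lambda).$$

Since $\|v\|_*\le\lambda$, the two cases imply that $F(v+y)\le f+(1+A)\delta\|y\|_*$ for every $y$. Together with (2), this yields

$$\begin{aligned}
G_w(\zeta+v)-G_w(\zeta+v+y)&=F(v+y)-F(v)+\rho\,(\|v+y\|_*-\|v\|_*)\\
&\le\lambda\delta+\big(\rho+(1+A)\delta\big)\|y\|_* .
\end{aligned}$$

As $\lambda\delta=c/(AB)$, the output is a state of the required kind. ■

**Proposition 1** *Let $A>0$, and let $B,T\ge1$ be integers. There is a set of at most $e^{T(B+1)k}$ functionals that contains a*

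$$\big(\delta+T(1+A)\delta,\ k/(AB)^T\big)\text{-state}$$

*for every $w\in W$. In particular, if $W$ has diameter at most $R$, then*

$$\ln\mathcal N\Big(W,\ \delta+T(1+A)\delta+R\sqrt{k/(AB)^T}\Big)\le T(B+1)k.\tag{4}$$

**Proof** By Lemma 1, every $w\in W$ satisfies

$$G_w(y)\ge\max_{u\in Q}u\cdot y-w\cdot y\ge-\delta\|y\|_* .$$

Also $G_w(0)=\ln|Q|\le k$. So $0$ is a $(\delta,k)$-state for every $w\in W$. Apply Lemma 5 in $T$ successive stages, and then use Lemma 4(b). ■

**Theorem 1** *Let $W$ be a compact subset of a real normed space, let $T\ge1$ be an integer, and let $0<\eta\le1$. Then for all $\delta>0$,*

$$\ln\mathcal N\big(W,(1+\eta)(T+1)\delta\big)\le C\,T\eta^{-3}\big(\ln\mathcal M(W,\delta)\big)^{1+1/T}.$$

**Proof** We may assume that $\delta=1$ and $k=\ln\mathcal M(W,1)\ge\ln2$. By Lemma 3, at most $e^k$ balls of radius $e^{8k}$ cover $W$. We refine this cover in three steps. Each refinement applies (4) to the intersection of $W$ with a ball of the current cover. The same $k$ may be used throughout, because $\mathcal M$ is monotone under inclusion.

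*Step 1.* Let $R\ge300\sqrt k$, and consider a ball of radius $R^2$. Use (4) with four stages, $A=R/8$ and $B=1$. This gives at most $e^{8k}$ balls of radius

$$5+R/2+128\sqrt k\le R.$$

Apply this successively with $R=(300\sqrt k)^{2^j}$, for $j=\lceil\log_28k\rceil-1,\dots,0$. We reach the radius $300\sqrt k$. The logarithm of the size of the cover increases by at most

$$8k\lceil\log_28k\rceil\le CTk^{1+1/T}.$$

*Step 2.* Use (4) with $2T$ stages, $A=1$ and $B=\lceil k^{1/T}\rceil$. Since $B^{2T}\ge k^2$, the new radius is at most $1+4T+600\le605T$. The increase is again at most $CTk^{1+1/T}$.

*Step 3.* Use (4) with $T$ stages, $A=\eta$ and

$$B=\big\lceil\eta^{-1}(1210\,T/\eta)^{2/T}k^{1/T}\big\rceil\le C\eta^{-3}k^{1/T}.$$

The new radius is at most $1+T(1+\eta)+\eta=(1+\eta)(T+1)$. The increase is at most $CT\eta^{-3}k^{1+1/T}$.

Adding these contributions proves the theorem. ■

In this proof the online algorithm runs until almost no relative entropy is left. When sampling is effective, it can stop sooner.

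**Theorem 2** *Let $W$ be compact, let $s\ge1$ be an integer, and let $\sigma>0$. Assume that independent samples $u_1,\dots,u_s$ from any finitely supported distribution $\nu$ on $W$ satisfy*

$$E\Big\|\frac1s\sum_{i=1}^su_i-\bar\nu\Big\|\le\sigma.\tag{5}$$

*Then for every integer $T\ge1$ and every $\delta>0$,*

$$\ln\mathcal N\big(W,(4T+2)\delta+4\sigma\big)\le7\,Ts^{1/T}\ln\mathcal M(W,\delta).$$

**Proof** Assume that $k=\ln\mathcal M(W,\delta)\ge\ln2$. Put $\rho=(2T+1)\delta$ and $B=\lceil s^{1/T}\rceil$. Proposition 1 with $A=1$ gives at most $e^{T(B+1)k}$ functionals, among which every $w\in W$ has a $(\rho,k/s)$-state.

Let $P\subset W$ be a maximal set whose mutual distances exceed $2\rho+4\sigma$. It is a cover of $W$ at that radius. The sets

$$\Omega_w=\Big\{(u_1,\dots,u_s)\in Q^s:\Big\|\frac1s\sum_iu_i-w\Big\|\le\rho+2\sigma\Big\},\qquad w\in P,$$

are pairwise disjoint.

Suppose that $z$ is a $(\rho,k/s)$-state for $w\in P$, and take $\nu$ from Lemma 4(a). By (5) and Markov's inequality, $\nu^{\otimes s}(\Omega_w)\ge1/2$. The data processing inequality gives

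$$k\ge\mathrm{KL}(\nu^{\otimes s}\|\mu_z^{\otimes s})\ge\frac12\ln\frac1{\mu_z^{\otimes s}(\Omega_w)}-\ln2 .$$

Thus $\mu_z^{\otimes s}(\Omega_w)\ge e^{-4k}$, so each $z$ serves at most $e^{4k}$ points of $P$. It follows that

$$\ln|P|\le\big(T(B+1)+4\big)k\le7\,Ts^{1/T}k .\qquad\blacksquare$$

## 4. Lower Bounds

Each stage of our algorithm gives up about $\delta$ in accuracy. We now show that this loss cannot be avoided.

We borrow one device from OpenAI (2026): a large set carries many small partitions, and any two of its points can be told apart after a small fraction of the partitions is deleted. That construction uses symmetric multilinear forms and the logarithm of a graph distance. To obtain the right exponent, we use instead random coordinate projections, the difference of two linear profiles, and a sunflower argument.

Fix integers $h\ge1$ and $r\ge2$, and put

$$m=r^{h+1},\qquad n=2\lceil16h(h+1)r^h\ln r\rceil .$$

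For sets $E_1,\dots,E_m\subset[n]$ and $H\subset[m]$, write $E_H=\bigcap_{i\in H}E_i$, with $E_\emptyset=[n]$. Call $I\subset[m]$ *large* if $|I|\ge(1-2h/r)m$.

**Lemma 6** *The sets $E_i$ can be chosen so that:*

*(a) $|E_i|\le2n/r$ for all $i$;*

*(b) for every $S\subset[n]$ with $|S|\le n/2$, there is a large $I$ such that $E_H\not\subset S$ whenever $H\subset I$ and $|H|\le h$.*

**Proof** See Appendix A. ■

We also need the sunflower lemma of Erdős and Rado (1960). It states that among more than $n!\,p^n$ distinct sets of size $n$, there are $p+1$ whose pairwise intersections all equal one set. Such a family is a *sunflower*, and the common intersection is its *kernel*.

**Theorem 3** *Let $h\ge1$ and $r\ge2$ be integers, and let $\delta=1+4(h+1)^2/r$. There are a finite set $W$ in some $\ell_\infty^d$ and a number $k$, with $r^h\le k\le Ch^3r^h\ln^2r$, such that any two points of $W$ are at distance $2(h+1)$, and*

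$$\ln\mathcal M(W,\delta)\le k,\qquad\ln|W|=rk/8 .$$

*In particular, $\ln\mathcal N(W,\epsilon)=rk/8$ for every $\epsilon<h+1$.*

**Proof** *Step 1 (construction).* Choose a power of two $q$ with $(rn^2)^r\le q<2(rn^2)^r$, and put $k=(4n/r)\ln q$. The stated bounds on $k$ follow from the definition of $n$.

Let $\Gamma\subset\mathbb F_q^n$ be the Reed–Solomon code, which consists of the values of the polynomials of degree less than $n/2$ at $n$ distinct points. Then $\ln|\Gamma|=(n/2)\ln q=rk/8$. Two different words of $\Gamma$ agree in fewer than $n/2$ positions.

For a large $I$ and words $v,y\in\Gamma$, define

$$\phi_I(v,y)=\max\{h+1-|H|:\ H\subset I,\ |H|\le h,\ v=y\text{ on }E_H\},$$

where the maximum of the empty set is zero. To each $v\in\Gamma$ we associate a vector $w_v$. Its coordinates are indexed by the triples $(I,y,y')$, with $I$ large and $y,y'\in\Gamma$, and are given by

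$$w_v(I,y,y')=\phi_I(v,y)-\phi_I(v,y').$$

Let $W=\{w_v:v\in\Gamma\}$, with the $\infty$-norm. All coordinates lie in $[-(h+1),h+1]$.

*Step 2 (separation).* Let $v\ne v'$. Apply Lemma 6(b) to the set of positions where they agree. We obtain a large $I$ with $\phi_I(v,v')=0$. Since $\phi_I(v,v)=\phi_I(v',v')=h+1$, the coordinate $(I,v,v')$ equals $h+1$ for $w_v$ and $-(h+1)$ for $w_{v'}$. Hence $\|w_v-w_{v'}\|_\infty=2(h+1)$.

*Step 3 (finding sunflowers).* Suppose that $W$ contains a $\delta$-mistake sequence longer than $e^k$. Its terms correspond to distinct words. Identify each word $v$ with the set $\{(j,v_j):j\in[n]\}$.

Call a term *$i$-good* if it forms a sunflower with $rn$ later terms, all of which agree with it on $E_i$. Among the terms that have a given restriction to $E_i$, at most $n!\,(rn)^n\le q^{n/r}$ fail to be $i$-good. Indeed, otherwise these terms would contain a sunflower with $rn+1$ members, and its earliest member would be $i$-good.

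By Lemma 6(a), and since $m\le q^{n/r}$, the number of terms that fail to be $i$-good for at least one $i$ is at most

$$m\cdot q^{2n/r}\cdot q^{n/r}\le q^{4n/r}=e^k .$$

So some term $v$ is $i$-good for every $i\in[m]$. Fix a corresponding sunflower for each $i$.

*Step 4 (averaging).* Choose $i\in[m]$ uniformly. Then choose $u$ uniformly from the $rn$ later members of the $i$-th sunflower. Fix a large $I$ and a word $y$.

If $i\in I$, then

$$\phi_I(u,y)\ge\phi_I(v,y)-1.\tag{6}$$

This is trivial when $\phi_I(v,y)\le1$. Otherwise, let $H$ attain the maximum for $v$. Then $|H|\le h-1$, and $u=y$ on $E_{H\cup\{i\}}$, which gives (6).

Next, if $y_j\ne v_j$, then the pair $(j,y_j)$ is outside the kernel, so it belongs to at most one member of the sunflower. Therefore at most $n$ of the $rn$ choices of $u$ agree with $y$ at a position where $v$ does not. With probability at least $1-1/r$, we thus have

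$$\phi_I(u,y)\le\phi_I(v,y).\tag{7}$$

Now fix a coordinate $(I,y,y')$. Except with probability at most $(2h+2)/r$, inequalities (6) and (7) hold for both $y$ and $y'$. In that event each of the two profiles decreases by $0$ or $1$, so their difference changes by at most $1$. In any event the difference changes by at most $2h+2$. Hence

$$\|w_v-E\,w_u\|_\infty\le1+\frac{(2h+2)(2h+1)}r<\delta .$$

But $E\,w_u$ lies in the convex hull of the terms that follow $w_v$. This contradicts Definition 2. ■

We can now prove the main result.

**Theorem 4** *For every $a>2$, the exponent $\alpha(a)$ defined by (1), taken over all compact subsets of all real normed spaces, satisfies*

$$1+\frac1{\lfloor a\rfloor}\le\alpha(a)\le1+\frac1{\lceil a\rceil-2}.$$

**Proof** Let $T=\lceil a\rceil-2$. Then $T\ge1$ and $T+1<a\le T+2$. Theorem 1 with $\eta=a/(T+1)-1$ gives the upper bound.

For the lower bound, take $h=\lfloor a\rfloor$ in Theorem 3, and let $r\to\infty$. Eventually $a\delta<h+1$. If (1) holds with the exponent $\alpha$, then $rk/8\le C_{a,\alpha}k^\alpha$. Since $k=r^{h+o(1)}$, this forces $\alpha\ge1+1/h$. ■

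The same examples show that the exponent $1/T$ in Theorem 2 has the right order. Fix $h=4T+6$ and let $r\to\infty$. Then $\ln d\le r^{h+1+o(1)}$, so Hoeffding's inequality gives (5) with $\sigma=1$ and $s=r^{h+1+o(1)}$. The radius $(4T+2)\delta+4$ is eventually less than $h+1$. Hence the exponent of $s$ cannot be lowered below $1/(4T+7)$.

## 5. Some Consequences

Our first consequence is a statement of Erdős–Szekeres type with a margin: a separated set contains a long sequence in which each point is far from the convex hull of its successors.

**Corollary 1** *Let $a>2$. There is $c_a>0$ such that, in any real normed space, any $N$ points with mutual distances greater than $2a\delta$ contain a $\delta$-mistake sequence of length at least*

$$\exp\big(c_a(\ln N)^{1-1/(\lceil a\rceil-1)}\big).$$

*For infinitely many $N$ there are such point sets in which every $\delta$-mistake sequence has length at most*

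$$\exp\big((\ln N)^{1-1/(\lfloor a\rfloor+1)+o(1)}\big).$$

**Proof** Such a set has covering number $N$ at radius $a\delta$. Apply Theorems 1 and 3 with the parameters used in the proof of Theorem 4. ■

We can also let the ratio of the two scales grow. The ratio that is needed to make the loss polylogarithmic is then determined up to an iterated logarithm.

**Corollary 2** *If $W$ is compact, $k\ge3$ and $\ln\mathcal M(W,\delta)\le k$, then*

$$\ln\mathcal N(W,6\delta\ln k)\le Ck\ln k .$$

*Conversely, for each integer $p\ge1$ there are arbitrarily large $k$, together with finite sets $W$ and scales $\delta$, such that $\ln\mathcal M(W,\delta)\le k$ and*

$$\ln\mathcal N\Big(W,\frac{\delta\ln k}{(p+3)\ln\ln k}\Big)>k\ln^pk .$$

**Proof** For the first claim, use Theorem 1 with $T=\lceil\ln k\rceil$ and $\eta=1$.

For the second, use Theorem 3 with $r=h^{p+2}$ and $h\to\infty$. Then $\delta\to1$ and $\ln k=(1+o(1))(p+2)h\ln h$. For large $h$, the displayed radius is less than $h+1$, and $r/8>\ln^pk$. ■

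Our last consequence concerns duality. Let $K$ and $L$ be origin-symmetric convex bodies in $\mathbb R^d$. We write $N(K,L)$ for the least number of translates of $L$ that cover $K$, and $K^\circ$ for the polar body. The *K-convexity constant* of a normed space $X$ is the supremum, over all discrete cubes, of the norm on $L_2(X)$ of the projection

$$F\mapsto\sum_j\epsilon_j\,E(\epsilon_jF),$$

where the $\epsilon_j$ are the coordinate signs. The constant of a body is that of the space which has the body as its unit ball.

Duality with constants that depend only on the K-convexity constant $\kappa$ is due to Artstein et al. (2004b); see also Milman (2007). Their method pays for the number of terms in Maurey's lemma, which can be exponential in $\kappa^2$. Theorem 2 pays only for its logarithm.

We use two published results.

**Duality of convexified packing** (Artstein et al., 2004b, Theorem 2). Let a subscript indicate the unit ball of the norm. Then $\mathcal M_L(K,\delta)\le\mathcal M_{K^\circ}(L^\circ,\delta/2)^2$. A ball of radius $\delta/5$ contains at most one term of a $(\delta/2)$-mistake sequence, so

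$$\mathcal M_L(K,\delta)\le N(L^\circ,\delta K^\circ/5)^2.\tag{8}$$

**Reduction lemma** (Artstein et al., 2004a, as stated by Milman, 2007, Theorem 2.1). Fix one of the two bodies, and let $a,b\ge1$. Suppose that $\ln N(K,L)\le b\ln N(L^\circ,K^\circ/a)$ for every choice of the other body that satisfies $K\subset4L$. Then for every choice of the other body,

$$\ln N(K,L)\le b\log_2(48a)\,\ln N\big(L^\circ,K^\circ/(8a)\big).$$

**Theorem 5** *Let $K,L\subset\mathbb R^d$ be origin-symmetric convex bodies, and let $\kappa$ be the smaller of their K-convexity constants. Then*

$$\ln N(K,L)\le C\kappa^2\ln(2\kappa)\ \ln N\Big(L^\circ,\frac{K^\circ}{C\kappa^2}\Big).$$

**Proof** We begin with a standard estimate. Let $t\ge1$ be an integer and $s=2^{t-1}$. If $v_1,\dots,v_s$ lie in the unit ball of a space with K-convexity constant $\kappa$, then

$$E\Big\|\frac1s\sum_{i=1}^s\epsilon_iv_i\Big\|\le\frac{2\kappa}{\sqrt t}.\tag{9}$$

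To see this, take independent signs $\epsilon_{ij}$ for $i\le s$ and $j\le t$. Let $\chi_i$ be the common value of $\epsilon_{i1},\dots,\epsilon_{it}$ if they all agree, and zero otherwise. The function $F=\sum_i\chi_iv_i$ satisfies

$$E\|F\|^2\le E\Big(\sum_i|\chi_i|\Big)^2\le2 .$$

Its projection is $s^{-1}\sum_iS_iv_i$, where $S_i=\sum_j\epsilon_{ij}$. The $S_i$ are independent and symmetric, and $E|S_i|\ge\sqrt{t/2}$ by Khintchine's inequality. Jensen's inequality, applied to their absolute values, now gives (9).

Assume first that $K\subset4L$. Take $t=\lceil(128\kappa)^2\rceil$, and regard $W=K$ as a set in the norm $\|\cdot\|_L$. Differences of points of $K$ lie in $2K\subset8L$, and $\|\cdot\|_L\le4\|\cdot\|_K$. Symmetrize, and apply (9) in whichever of the two norms has K-convexity constant $\kappa$. In either case, the left side of (5) is at most $16\kappa/\sqrt t\le1/8$.

Apply Theorem 2 with $\sigma=1/8$, $T=t$ and $\delta=1/(12t)$. The covering radius is at most one, and $s^{1/T}\le2$. With (8), we obtain

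$$\ln N(K,L)\le14t\ln\mathcal M_L(K,\delta)\le28t\,\ln N\big(L^\circ,K^\circ/(60t)\big).$$

This argument used the K-convexity of only one body. We keep that body fixed, and remove the assumption $K\subset4L$ by the reduction lemma. ■

## 6. Discussion

The link between mistakes and covers does not depend on a special choice of regularizer. For any compact set of weights, the longest run of a consistent learner determines the logarithm of the covering number, up to a factor of order $a$ in the scale and a power $1+1/a+O(a^{-2})$. The coefficient of $1/a$ in this power is optimal. Theorem 2 also shows that the two methods compared by Zhang (2002) can be used in succession: online updates reduce the relative entropy, and sampling covers what remains.

Three questions are left open. First, for large nonintegral $a$, Theorem 4 places $1/(\alpha(a)-1)$ between $\lfloor a\rfloor-1$ and $\lfloor a\rfloor$, and we do not know its exact value. Second, Theorem 3 does not control mistake sequences in the convex hulls of our examples, so the best exponent for convex $W$ may be smaller. Third, we do not know whether the constants in Theorem 5 can be reduced to $O(\kappa)$, as Milman conjectured.

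## Appendix A. Proof of Lemma 6

Put each $j\in[n]$ into each $E_i$ independently, with probability $1/r$. By the Chernoff bound,

$$P(|E_i|>2n/r)\le e^{-n/(3r)}\le m^{-10}.$$

So (a) fails with probability at most $m^{-9}$.

Let $\ell=2r^h$. Fix pairwise disjoint nonempty sets $H_1,\dots,H_\ell\subset[m]$, each of size at most $h$. A position $j$ lies outside $\bigcup_tE_{H_t}$ with probability at most

$$(1-r^{-h})^\ell\le e^{-2}<1/4,$$

and these events are independent for different $j$. By Hoeffding's inequality,

$$P\Big(\Big|\bigcup_{t=1}^\ell E_{H_t}\Big|\le n/2\Big)\le e^{-n/8}.$$

The number of such families is at most $m^{h\ell}\le e^{n/16}$. Since $m^{-9}+e^{-n/16}<1$, we can fix sets $E_i$ for which (a) holds and every such union has more than $n/2$ elements.

Now let $|S|\le n/2$. Take a maximal family of pairwise disjoint nonempty sets $H$ with $|H|\le h$ and $E_H\subset S$. It has fewer than $\ell$ members, so its union has at most $h\ell=2hm/r$ elements. The complement $I$ of this union is large. By maximality, no nonempty $H\subset I$ with $|H|\le h$ satisfies $E_H\subset S$. Finally, $E_\emptyset=[n]\not\subset S$. This proves (b). ■
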